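# A Sharp Threshold for Frank Wolfe Coresets in Multiway Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Frank Wolfe (FW) iterate for the simplex relaxation of multiway cut is a mixture of cuts. We ask how many cuts a mixture needs in order to come within a factor $\rho$ of the relaxed optimum on a graph with $n$ nodes. With three labels, one cut is known to achieve $\rho=12/11$. We prove that for every fixed $1<\rho<12/11$ the answer is $(1+o(1))\log_3 n$, and that it is $\Theta(\sqrt n)$ if the cuts have equal weights. So no bounded number of cuts has a better worst-case guarantee than a single cut. For any number of labels, we identify the threshold at which the answer changes from $O(1)$ to $\Theta(\log n)$. For many labels it lies between $1.2325$ and $1.2787$.

## 1 Introduction

Sparsity is a large part of the appeal of FW methods. Each step mixes a new vertex of the feasible set, called an *atom*, into the current point. Clarkson [8] used this to turn convergence bounds for smooth objectives into *coresets*: sets of atoms that support a near-optimal solution, and whose size depends on the accuracy but not on the size of the input.

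Ravi, Collins and Singh [15] extended this program to nonsmooth objectives, with steps that may introduce several atoms at once. One of their applications is the relaxation of multiway cut due to Călinescu, Karloff and Rabani [5]. There they count the labels in use, and they note that their curvature bound grows with the graph. This leaves open whether the problem has small coresets of atoms at all, however they are computed. The answer turns out to change abruptly with the accuracy.

### 1.1 Overview of this work and related results

An instance is a graph with weights $w_{uv}\ge0$ and distinct seed nodes $s_1,\dots,s_d$, where $d\ge3$. Let $\Delta\subset\mathbb R^d$ be the unit simplex and put $\|\cdot\|=\frac12\|\cdot\|_1$. The problem is

$$
f_*=\min_X f(X),\qquad f(X)=\sum_{u\sim v}w_{uv}\|x_u-x_v\|,\qquad x_v\in\Delta,\quad x_{s_i}=e_i .
$$

We call a feasible $X$ a *solution*. The atoms are the integral solutions, that is, the multiway cuts.

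Let $K_d(n,\rho)$ be the least $k$ such that every instance with at most $n$ nodes has a convex combination of at most $k$ atoms with cost at most $\rho f_*$. Define $Q_d(n,\rho)$ in the same way for unweighted averages, with repetitions allowed. A solution is an average of $q$ atoms exactly when all its entries are multiples of $1/q$. We then say that it has *denominator* $q$.

Let $\tau_d$ be the integrality gap, so that $K_d=Q_d=1$ for $\rho\ge\tau_d$. It is known that $\tau_3=12/11$ [7, 12] and that $\tau_d\le1.2787$ for all $d$ [3].

**Theorem 1.** *For every fixed $1<\rho<12/11$,*

$$
Q_3(n,\rho)=\Theta(\sqrt n),\qquad \log_3n-O(1)\le K_3(n,\rho)\le\log_3n+O(\log\log n).
$$

*The lower bounds hold on weighted planar triangular grids.*

*Relevance.* Consider a method that starts at an atom and adds boundedly many atoms per step. It needs $\Omega(\log n)$ steps to guarantee any fixed ratio below $12/11$, even if it reoptimizes all the weights. With one atom per step and equal weights, it needs $\Omega(\sqrt n)$ steps. Also, for every fixed $q$, the worst-case gap between solutions of denominator $q$ and the relaxation is the full $12/11$.

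*Relation to existing work.* Three lines of work are closest.

1. *Sparsity and denominators.* The classical FW sparsity lower bounds [8, 11] give an error that vanishes as the number of atoms grows. Cheung, Cunningham and Tang [7] round three-label solutions of denominator $q$ within a factor $12/11-\Theta(1/q)$. This implies a worst-case loss of $1+\Omega(1/q)$ for such solutions, which again tends to one. The hardness results of Průša and Werner [14] concern exact optima.
2. *Integrality gaps.* The lower bounds in [1, 4, 6, 7, 12] are stated for a single cut. We extend the constants of [1] and [6] to mixtures of cuts. We do not improve the bounds on $\tau_d$ itself.
3. *Concentrating gradients.* Gennaioli and Rindler [10] proved Bouchitté's vanishing mass conjecture using heat flow. Lemma 8 is a variant of their result for gradients, and the use of heat flow is theirs. We prove the form that we need.

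*Summary of our contributions.* Section 2 defines a constant $\sigma_d$ by a variational problem. Section 3 proves that $\sigma_d$ is the threshold for coresets of bounded size. Section 4 estimates $\sigma_d$, shows that $\sigma_3=12/11$, and proves Theorem 1.

## 2 Preliminary Concepts

Let $\mathbb A$ be the affine hull of $\Delta$, let $H=\{y:\sum_i y_i=0\}$, and let $T=\{e_i-e_j:i<j\}$. The unit ball of $(H,\|\cdot\|)$ is the convex hull of $\pm T$. Put $\Lambda_q=\mathbb A\cap q^{-1}\mathbb Z^d$. Rounding down the first $d-1$ coordinates of $x\in\mathbb A$ determines a point $\lfloor x\rfloor_q\in\Lambda_q$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm induced by $\|\cdot\|$, and $\nabla F$ for the Jacobian. The letter $C$ denotes constants that depend only on $d$.

**Lemma 2.** *(a) There is a piecewise linear 1-Lipschitz retraction $R:\mathbb A\to\Delta$ that maps every $\Lambda_q$ into itself.*

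*(b) Let $\phi:[0,1]\to[0,1]$ be nondecreasing and $L$-Lipschitz, with $\phi(0)=0$ and $\phi(1)=1$. Then*

$$
\hat\phi(x)=R\Big(\phi(x_1),\dots,\phi(x_{d-1}),\,1-\sum_{i<d}\phi(x_i)\Big)
$$

*is $L$-Lipschitz on $\Delta$ and fixes every $e_i$.*

*Proof.* (a) For each ordered pair $(i,j)$ in turn, transfer $\min(x_i^-,x_j^+)$ from coordinate $j$ to coordinate $i$. Each transfer preserves $\Lambda_q$. It is continuous and piecewise linear with column-stochastic derivative, so it is 1-Lipschitz. Coordinates only move toward zero, so at the end no two have strictly opposite signs. Since they sum to one, none is negative.

(b) Use the identity $\|y\|=\max(\sum_{i<d}y_i^+,\sum_{i<d}y_i^-)$ for $y\in H$. ∎

For $0<b<1/2$, let $S_b=\hat\phi$, where $\phi(s)$ is $(s-b)/(1-2b)$ clipped to $[0,1]$. This map is $(1-2b)^{-1}$-Lipschitz and sends all points within distance $b$ of $e_i$ to $e_i$. If $bq$ is an integer, it turns denominator $q$ into denominator $q-2bq$.

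**Lemma 3.** *(a) If a solution $X$ has $m$ distinct entries and $0<\epsilon<1$, then some solution of denominator at most $\lceil m/\epsilon\rceil$ costs at most $f(X)/(1-\epsilon)$.*

*(b) A solution of denominator $q$ is a convex combination of at most $d\ln q+1$ atoms.*

*Proof.* (a) Let the entries be $0=\alpha_1<\dots<\alpha_m=1$. Put $M=\lceil m/\epsilon\rceil$, $q_j=\lfloor M(\alpha_{j+1}-\alpha_j)\rfloor$ and $q=\sum_j q_j\in[M-m,M]$. Apply Lemma 2(b) to the piecewise linear $\phi$ that increases by $q_j/q$ on $[\alpha_j,\alpha_{j+1}]$. Its slopes are at most $M/q\le1/(1-\epsilon)$.

(b) Give node $v$ the integer vector $qx_v$. When $m$ units remain at each node, each node has a label holding at least $\lceil m/d\rceil$ of them. Subtract $\lceil m/d\rceil$ copies of the resulting atom. This multiplies $m$ by at most $1-1/d$. ∎

For a linear map $A:H\to H$, define

$$
\gamma(A)=\inf\Big\{\max_{t\in T}\sum_j\|B_jt\|\;:\;A=\sum_jB_j,\ \operatorname{rank}B_j\le1\Big\},
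$$

where the sums are finite. This is the classical norm of factorization through $\ell_1$. The maximum is unchanged if $t$ ranges over the unit ball. Hence $\gamma\ge\|\cdot\|_{\rm op}$, with equality in rank one, and composing with a contraction on either side does not increase $\gamma$. By Carathéodory's theorem, applied to the vectors $(B_j,(\|B_jt\|)_{t\in T})$, sums of at most $C$ terms suffice.

**Example 4.** On $H$ we have $I=\frac1d\sum_{t\in T}tt^{\top}$, which gives $\gamma(I)\le2-2/d$. Now let $d=3$ and $By=\nu(y)a$. Then

$$
\operatorname{tr}B=\nu(a)\le\|a\|\max_{t\in T}|\nu(t)|=\tfrac12\sum_{t\in T}\|Bt\|.
$$

So $2=\operatorname{tr}I\le\frac32\gamma(I)$, and $\gamma(I)=4/3$.

*Basic idea.* A mixture of few atoms takes few values. On a fine grid it looks like a piecewise constant map, whose derivative lives on walls and has rank one there. Imitating a smooth map $F$ by walls therefore costs $\gamma(\nabla F)$ instead of $\|\nabla F\|_{\rm op}$. A similar effect is known for the total variation of vector fields [2]. This suggests the constant

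$$
\sigma_d=\inf\Big\{\max_{x\in\Delta}\gamma(\nabla F(x))\;:\;F:\Delta\to\mathbb A\text{ smooth},\ F(e_i)=e_i\text{ for all }i\Big\}. \tag{1}
$$

Example 4 gives $\sigma_d<2$, so we only consider $\rho\le2$. We will also use a dual description of $\gamma$.

**Lemma 5.** *If $\langle G,A\rangle\le\gamma(A)$ for all $A$, then there is a probability vector $(\pi_t)_{t\in T}$ such that $\langle G,B\rangle\le\sum_t\pi_t\|Bt\|$ for every $B$ of rank at most one.*

*Proof.* The finite sums of the vectors $(\|Bt\|-\langle G,B\rangle)_{t\in T}$, for such $B$, form a convex cone. By the hypothesis, this cone misses the open negative orthant. A separating functional gives $\pi$. ∎

## 3 Threshold Results

Algorithm 1 replaces a smooth map by a random staircase.

> **Algorithm 1: Staircase rounding**
>
> **Input:** a solution $X$, a smooth map $F:\Delta\to\mathbb A$, a scale $0<r\le1$, and a small $\epsilon>0$.
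>
> 1. Put $\ell=\epsilon r$, $h=\epsilon^2r$, $q=\lceil\epsilon^{-3}/r\rceil$ and $b=\lceil2\epsilon q\rceil/q$.
> 2. Tile $\mathbb A$ by cubes of side $\ell$ with a uniformly random shift. Independently draw $\theta$ uniformly from $[0,1]$.
> 3. In each cube that contains some $x_v$, let $z$ be the first such point. Write $\nabla F(z)y=\sum_j\nu_j(y)a_j$ with at most $C$ terms, where $\|a_j\|=1$ and $\sum_j|\nu_j(y)|\le(\gamma(\nabla F(z))+\epsilon)\|y\|$.
> 4. For each $x_v$ in that cube, put $y_v=\big\lfloor F(z)+h\sum_j\lfloor\nu_j(x_v-z)/h+\theta\rfloor a_j\big\rfloor_q$.
> 5. Return the vectors $S_b(R(y_v))$.

**Theorem 6.** *Fix $d\ge3$ and $\rho>1$.*

*(a) If $\rho>\sigma_d$, then $K_d(n,\rho)\le Q_d(n,\rho)=O(1)$.*

*(b) If $\rho<\sigma_d$, then $K_d(n,\rho)=\Theta(\log n)$, and $Q_d(n,\rho)$ is both $\Omega(n^{1/(d-1)})$ and $O(n)$.*

*Remarks.* Part (b) implies that $\sigma_d\le\tau_d$. It is consistent with the convergence theorem of [15], whose error is additive and whose constants depend on the graph.

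*Ingredients.* We need an analysis of Algorithm 1, an inequality for gradients that concentrate on a small set, and a lower bound on grids.

**Lemma 7.** *Suppose that $\|\nabla F\|_{\rm op}\le\rho$ and $|\nabla^2F|\le1/r$ on $\Delta$, that $\gamma(\nabla F(x_v))\le\rho$ for every node $v$, and that $\|F(e_i)-e_i\|\le\epsilon$ for every $i$. If $\epsilon$ is small in terms of $d$, then Algorithm 1 returns a solution of denominator at most $q$ and expected cost at most $(\rho+C\epsilon)f(X)$.*

*Proof.* Taylor's theorem gives $\|y_v-F(x_v)\|\le C(\ell^2/r+h+1/q)\le Ch$. Fix an edge $uv$, put $\delta=\|x_u-x_v\|$, and condition on the tiling.

**Case 1: $x_u$ and $x_v$ lie in different cubes.** Then $\|y_u-y_v\|\le\rho\delta+Ch$. This case has probability at most $C\delta/\ell$.

**Case 2: they lie in the same cube.** Let $m$ be the sum over $j$ of the absolute differences between their inner floors in Step 4. Then $\mathbb E[hm]=\sum_j|\nu_j(x_u-x_v)|\le(\rho+\epsilon)\delta$. If $m=0$, then $y_u=y_v$. Otherwise $\|y_u-y_v\|\le hm+C/q\le(1+C\epsilon)hm$.

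Since $h/\ell=\epsilon$, the two cases give $\mathbb E\|y_u-y_v\|\le(\rho+C\epsilon)\delta$. Finally, $\|R(y_{s_i})-e_i\|\le\epsilon+Ch\le b\le3\epsilon$. So Step 5 restores the seeds and loses a factor of at most $1/(1-6\epsilon)$. ∎

The next lemma says that, on a small set, Jensen's inequality for a gradient depends only on the values of the integrand in rank one.

**Lemma 8** (cf. [10]). *Let $g_1\le g_0$ be convex, positively 1-homogeneous, $L$-Lipschitz functions of $m\times m$ matrices that agree in rank at most one. For every $\eta>0$ there is $M=M(m,L,\eta)$ with the following property. Let $U:\mathbb R^m\to\mathbb R^m$ be Lipschitz, let $\mu$ be an isotropic Gaussian probability measure, let $E$ be measurable, and put $\bar A=\int\nabla U\,d\mu$. Then*

$$
g_0(\bar A)\le\int_{E^c}g_0(\nabla U)\,d\mu+\int_Eg_1(\nabla U)\,d\mu+\eta\int|\nabla U|\,d\mu+M|\bar A|\,\mu(E). \tag{2}
$$

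*Proof.* We may take $L=1$ and $\eta\le1$, and allow $2\eta$ in place of $\eta$. It suffices to prove (2) for $|\bar A|\le1$ with last term $M\mu(E)$. Indeed, we can then apply this to $U/a$ and let $a\downarrow|\bar A|$.

Put $h_1=g_1+\eta|\cdot|$ and $h_0=\max(g_0,h_1)$. These convex functions agree on the cone $\mathcal N$ of matrices $A$ within distance $\eta|A|/2$ of rank at most one. Fix a smooth $\kappa_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a small $\theta>0$, define

$$
\kappa(A)=\kappa_0(\theta\ln|A|),\qquad \Psi=(1-\kappa)h_0+\kappa h_1+\eta|\cdot| .
$$

Let $A(x,s)$ be the heat evolution of $\nabla U$, and write $\square=\partial_s-\sum_k\partial_k^2$. We claim that at each point with $s>0$, the function $\Psi(A(x,s))$ is touched from below by a locally smooth function whose $\square$ is nonpositive at that point.

Let $A_0$ be the value of $A$ at the point. Choose subgradients $p_i\in\partial h_i(A_0)$. If $A_0\in\mathcal N$, take $p_0=p_1$, which is possible because $h_0\ge h_1$ with equality at $A_0$. Put

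$$
\psi(A)=\langle p_0,A\rangle+\kappa(A)\langle p_1-p_0,A\rangle+\eta|A|,
$$

omitting the last term if $A_0=0$. Then $\psi\le\Psi$ with equality at $A_0$, and $\psi$ is smooth near $A_0$. For any orthonormal basis $b_1,\dots,b_m$, with $B_k=\partial_{b_k}A$,

$$
\square\,\psi(A)=-\sum_k\psi''(A_0)[B_k,B_k].
$$

If $A_0\in\mathcal N$, then $\psi$ is convex and the claim follows.

Otherwise, put $\omega=A_0/|A_0|$ and write $B_k=\beta_k\omega+P_k$ with $P_k\perp\omega$. Choose the basis so that $\beta_k=0$ for $k\ge2$. Since $A$ is a gradient, $B_1b_l=B_lb_1$. Thus

$$
\beta_1\,\omega b_l=P_lb_1-P_1b_l\qquad(l\ge2).
$$

We have $\sum_{l\ge2}|\omega b_l|^2\ge\eta^2/4$, because $\omega\notin\mathcal N$. Hence $\beta_1^2\le8\eta^{-2}\sum_k|P_k|^2$, and so $\sum_k|B_k|^2\le9\eta^{-2}\sum_k|P_k|^2$. The middle term of $\psi$ has Hessian of norm at most $C_0\theta/|A_0|$, for an absolute constant $C_0$. Therefore

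$$
|A_0|\sum_k\psi''(A_0)[B_k,B_k]\ge\eta\sum_k|P_k|^2-C_0\theta\sum_k|B_k|^2\ge0
$$

when $\theta\le\eta^3/(9C_0)$. This proves the claim.

Let $V$ be the bounded solution of the heat equation that equals $\Psi(A)$ at time $s_0>0$. For $\delta>0$, consider $\Psi(A)-V-\delta(|x|^2+(2m+1)s)$ on $s\ge s_0$. If it were positive somewhere, it would have an interior maximum. Replacing $\Psi$ by $\psi$ there would give a smooth function with a local maximum at which $\square\le-\delta$. This is impossible, so $\Psi(A)\le V$. Letting $s_0\to0$ gives

$$
\Psi(\bar A)\le\int\Psi(\nabla U)\,d\mu .
$$

On the left, $\Psi(\bar A)\ge g_0(\bar A)$ because $|\bar A|\le1$. On the right, use $\Psi\le g_0+2\eta|\cdot|$ on $E^c$, and $\Psi\le g_1+2\eta|\cdot|+2e^{1/\theta}$ on $E$. ∎

Let $\mathcal G_N$ be the graph on $\Delta\cap\Lambda_N$ whose edges join points at distance $1/N$, with seeds $e_1,\dots,e_d$. It has $\Theta(N^{d-1})$ nodes.

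**Theorem 9.** *Let $1<\rho<\sigma_d$. There is $c>0$ such that, for all large $N$, the graph $\mathcal G_N$ has weights for which every solution of denominator at most $cN$ costs more than $\rho f_*$.*

*Proof.* Suppose there are no such weights. For weights that sum to one, the identity solution shows that $f_*\le1/N$. As in [12], the minimax theorem then gives a random solution $X$ of denominator at most $cN$ with

$$
\mathbb E\|X(u)-X(v)\|\le\rho/N,\qquad\text{and hence}\qquad\Pr[X(u)\ne X(v)]\le\rho c, \tag{3}
$$

for every edge $uv$. Extend $X$ to $\Lambda_N$ by composing with $R$. Adjacent lattice points have equal or adjacent images under $R$, so (3) holds on the whole lattice.

Interpolate by

$$
U(x)=\int_{[0,1]^T}X\Big(\Big\lfloor x+\frac1N\sum_{t\in T}\xi_tt\Big\rfloor_N\Big)\,d\xi .
$$

For $t\in T$, let $V_t$ be the same average with the term $\xi_tt$ omitted. Then $U$ is Lipschitz, and $\nabla U(x)t=N(V_t(x+t/N)-V_t(x))$ almost everywhere. This is $N$ times an average of the increments of $X$ over at most $C$ edges. By (3), for almost every $x$,

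$$
\mathbb E\|\nabla U(x)t\|\le\rho,\qquad\mathbb E|\nabla U(x)|\le C,\qquad\Pr[\nabla U(x)\ne0]\le Cc. \tag{4}
$$

Let $\mu_x$ be the isotropic Gaussian on $\mathbb A$ with center $x$ and standard deviation $r$. Put $F(x)=\mathbb E\int U\,d\mu_x$. Then $F$ is smooth and $\nabla F(x)=\mathbb E\bar A$, where $\bar A=\int\nabla U\,d\mu_x$. Since $U$ takes values in $\Delta$, integration by parts gives $|\bar A|\le C/r$.

Fix $x$. Choose $G$ with $\langle G,\cdot\rangle\le\gamma$ and equality at $\nabla F(x)$, and take $\pi$ from Lemma 5. Apply Lemma 8 with

$$
g_1(B)=\sum_t\pi_t\|Bt\|,\qquad g_0=\max(g_1,\langle G,\cdot\rangle),\qquad E=\{\nabla U\ne0\}.
$$

The Lipschitz constants are at most $C$, so $M$ depends only on $d$ and $\eta$. The integral over $E^c$ vanishes. Taking expectations in (2) and using (4), we get

$$
\gamma(\nabla F(x))\le\rho+C\eta+CMc/r .
$$

By (3), $\mathbb EX$ is $\rho$-Lipschitz on $\Lambda_N$, so $\|F(e_i)-e_i\|\le C(r+1/N)$. Adding an affine map that corrects these errors makes $F$ admissible in (1). Thus

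$$
\sigma_d\le\rho+C(\eta+r+1/N+Mc/r).
$$

This is a contradiction if we first choose $\eta$ and $r$ small, then $c$ small and $N$ large. ∎

*Proof of Theorem 6.* (a) Choose $F$ in (1) with $\max\gamma(\nabla F)<\rho$. Apply Lemma 7 to an optimal solution, with this maximum in place of $\rho$. The parameters $r$ and $\epsilon$ do not depend on the instance.

(b) An optimal solution has at most $dn$ distinct entries, so Lemma 3 gives both upper bounds. For the lower bounds, apply Theorem 9 with some $\rho'\in(\rho,\sigma_d)$ and $N=\Theta(n^{1/(d-1)})$. This gives the bound on $Q_d$.

The entries of a combination of $k$ atoms are subset sums of its weights, so at most $2^k$ of them are distinct. If its cost is at most $\rho f_*$, then Lemma 3(a) gives a solution of denominator $O(2^k)$ and cost at most $\rho'f_*$. Hence $2^k=\Omega(N)$. ∎

## 4 The Threshold and the Coreset Size in Specific Cases

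*Overview of cases.* We first bound $\sigma_d$ from below for every $d$, which determines $\sigma_3$. We then find the coreset sizes for three labels. Finally we improve the bound on $\sigma_d$ for many labels.

### 4.1 Any number of labels

The constant below is the integrality gap bound of Angelidakis, Makarychev and Manurangsi [1], and the weights implicit in the proof follow [1, 12]. To make the bound apply to fractional maps, we use a paired calibration in the sense of Lawlor and Morgan [13].

**Theorem 10.** *We have $\sigma_d\ge\dfrac{6(d-1)}{5d-4}$. In particular, $\sigma_3=12/11$.*

*Proof.* Let $F$ be admissible in (1), with $\gamma(\nabla F)\le\rho$. On the face spanned by $e_1,e_2,e_3$, define a continuous piecewise linear map $\psi$ into $\mathbb R^d$ as follows. Put $\psi_l=0$ for $l>3$, and let $(i,j,k)$ run over the cyclic shifts of $(1,2,3)$.

- On the hexagon where $x_1,x_2,x_3\le2/3$, require $\psi_j-\psi_k=2x_i-2/3$ and $\max_{l\le3}\psi_l+\min_{l\le3}\psi_l=0$.
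- On the corner $x_i\ge2/3$, put $(\psi_i,\psi_j,\psi_k)=(x_k-x_j,\,1/3,\,-1/3)$.

For any two labels $l,m$, almost everywhere,

$$
\mathrm d(\psi_l-\psi_m)=\sum_{i\le3:\ x_i\le2/3}c_i\,\mathrm dx_i\qquad\text{with }|c_i|\le1. \tag{5}
$$

This is immediate in the corners. In the hexagon, for $l,m\le3$, use $2\,\mathrm dx_i=\mathrm dx_i-\mathrm dx_j-\mathrm dx_k$. For $l\le3<m$, note that $\psi_l$ is the average of its differences from the largest and the smallest of $\psi_1,\psi_2,\psi_3$.

Let $t_i\in T$ be parallel to the side opposite $e_i$. A linear functional $\nu$ satisfies $\mathrm dx_i\wedge\nu=\pm\nu(t_i)\,\mathrm dx_1\wedge\mathrm dx_2$ on the face. Define the linear functional $\Gamma$ by $\sum_l\mathrm d\psi_l\wedge B_l=\Gamma(B)\,\mathrm dx_1\wedge\mathrm dx_2$, where $B_l$ is the $l$th coordinate of the map $B$. For $By=\nu(y)a$ we have

$$
|\Gamma(B)|\le\sum_{i\le3:\ x_i\le2/3}\|Bt_i\| .
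$$

For $a\in\pm T$ this follows from (5), and for other unit vectors $a$ it follows by convexity. Summing over rank-one decompositions gives $|\Gamma(\nabla F)|\le\rho\cdot\#\{i\le3:x_i\le2/3\}$. Each region $x_i\le2/3$ has area $4/9$ in the coordinates $(x_1,x_2)$. By Stokes' theorem,

$$
\oint\langle\psi,\mathrm dF\rangle\le\tfrac43\rho . \tag{6}
$$

On the side $(1-s)e_i+se_j$ we have

$$
\psi=\tfrac13(e_j-e_i)+(\tfrac13-s)^+e_i-(s-\tfrac23)^+e_j+\chi(s)e_k, \tag{7}
$$

where $\chi(s)$ is $2s-1$ clipped to $[-1/3,1/3]$. For any distinct labels $i,j,k$, let $I_{ij|k}=\int_0^1\langle\psi,\dot F\rangle\,ds$, where $\psi$ is given by (7) and $\dot F$ is the derivative along that side. This quantity is symmetric in $i$ and $j$. Applied to each face, (6) says that $I_{ij|k}+I_{jk|i}+I_{ki|j}\le4\rho/3$.

Now fix $i$ and $j$, and recall that $\|\dot F\|\le\rho$. For each $k$, the first term of (7) contributes $2/3$, and the next two together contribute at least $-\rho/9$. The vector $\frac13(e_j-e_i)-\chi\sum_{k\ne i,j}e_k$ has entries in $[-1/3,1/3]$, so its inner product with $\dot F$ is at most $2\rho/3$. Hence the last terms of (7), summed over $k$, contribute at least $2/3-2\rho/3$. Summing over all pairs gives

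$$
\binom d2\Big[(d-2)\Big(\frac23-\frac\rho9\Big)+\frac23-\frac{2\rho}3\Big]\le\binom d3\frac{4\rho}3 .
$$

This rearranges to $6(d-1)\le(5d-4)\rho$. For $d=3$ we also have $\sigma_3\le\tau_3=12/11$. ∎

### 4.2 Three labels

Lemma 7 needs $\gamma(\nabla F)$ to be small only at the nodes. In the plane, a dual use of Lemma 8 provides such a map close to the identity.

**Theorem 11.** *Let $d=3$, and let $X$ be a solution with at most $m$ distinct vectors $x_v$. For every small $\epsilon>0$, some solution of denominator $O_\epsilon(\sqrt m)$ costs at most $(1+C\epsilon)f(X)$.*

*Proof.* Identify $\mathbb A$ with the Euclidean plane. Let $\mathbb T=\mathbb R^2/\epsilon^2\mathbb Z^2$, with its uniform probability measure. Let $E\subseteq\mathbb T$ be the image of the discs of radius $r$ around the points $x_v$. Its measure satisfies $|E|\le\pi mr^2/\epsilon^4$.

We claim that, for $r=c_\epsilon/\sqrt m$, some $\phi\in W^{1,2}(\mathbb T;\mathbb R^2)$ satisfies

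$$
\|I+\nabla\phi\|_{\rm op}\le1+\epsilon\ \text{ a.e.},\qquad\gamma(I+\nabla\phi)\le1+\epsilon\ \text{ a.e. on }E. \tag{8}
$$

Let $g_0$ and $g_1$ be the norms dual to $\|\cdot\|_{\rm op}$ and $\gamma$, so that $g_1\le g_0$. They agree in rank one. Indeed, a rank-one functional $A\mapsto\xi(Ay)$ attains its maximum over $\|A\|_{\rm op}\le1$ at a rank-one map, and there $\gamma=\|\cdot\|_{\rm op}$.

The matrix fields that obey the two bounds in (8) form a weakly compact convex subset of $L^2$. If the claim fails, this set is strictly separated from the closed affine space of fields $I+\nabla\phi$. So there is $G\in L^2$, orthogonal to all gradients, whose mean $\bar G$ satisfies

$$
\langle\bar G,I\rangle>(1+\epsilon)\Sigma,\qquad\text{where }\Sigma=\int_{E^c}g_0(G)+\int_Eg_1(G). \tag{9}
$$

The rows of $G$ are divergence free. If $J$ is the rotation by a right angle, the periodic lift of $GJ$ is therefore a gradient on $\mathbb R^2$. Apply Lemma 8 to a mollification of this gradient, with the functions $B\mapsto g_i(BJ^{-1})$ and the periodic lift of $E$. Let the variance of the Gaussian tend to infinity, and then remove the mollification. We obtain

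$$
\langle\bar G,I\rangle\le g_0(\bar G)\le\Sigma+(\eta+M|E|)\int|G|\le(1+C\eta+CM|E|)\,\Sigma .
$$

Choosing $\eta$ and then $c_\epsilon$ small contradicts (9). This proves the claim.

By (8), $\phi$ is $C$-Lipschitz. Normalizing its mean to zero gives $\|\phi\|\le C\epsilon^2\le\epsilon$. Let $F$ be the convolution of $x+\phi(x)$ with a radial mollifier of radius $r$. Then $|\nabla^2F|\le C/r$. By (8) and convexity, $F$ satisfies the hypotheses of Lemma 7 with $\rho=1+\epsilon$ and scale $r/C$. ∎

**Coreset bound.** The greedy decomposition in Lemma 3(b) loses a constant factor in the number of atoms. We avoid this loss with random weights, using the second moment and doubling arguments of Erdős and Rényi [9].

**Lemma 12.** *For every large prime $p$ there are integers $0\le\lambda_1,\dots,\lambda_k<p$, with $k\le2\log_3p+O(\log\log p)$, such that every element of $\mathbb Z_p^2$ equals $\sum_j\lambda_ja_j$ for some $a_j\in\{(1,0),(0,1),(0,0)\}$.*

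*Proof.* Take $k_0=\lceil2\log_3p\rceil$ independent uniform weights, and two independent uniform words $a,a'$ of length $k_0$. The differences $a_j-a_j'$ all vanish with probability $3^{-k_0}\le p^{-2}$. They span a line with probability at most $3(5/9)^{k_0}\le3/p$, since $5/9<3^{-1/2}$.

If the differences span a space of dimension $i$, the two weighted sums coincide with probability $p^{-i}$. So the collision probability is at most $5/p^2$. By Cauchy–Schwarz, some choice of weights represents at least $p^2/5$ points. The represented points then have density at least $1/10$ in at least $p/9$ rows.

Now let $W\subseteq\mathbb Z_p$ have a complement of density $\beta\le17/18$. For uniform $\lambda$, the complement of $W\cup(W+\lambda)$ has expected density $\beta^2$. By Markov's inequality, its density is at most $\beta^{3/2}$ with probability at least $1-\sqrt\beta\ge1/36$. After $O(\log\log p)$ such successes the density is below $1/p$, so the complement is empty. Thus $O(\log\log p)$ random weights fill $\mathbb Z_p$ with probability at least $1/2$.

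Apply this to the dense rows, using the direction $(1,0)$. Some choice of the new weights fills at least $p/18$ rows. Then apply it to the set of full rows, using the direction $(0,1)$. ∎

*Proof of Theorem 1.* Theorems 9, 10 and 11 give $Q_3(n,\rho)=\Theta(\sqrt n)$.

For the lower bound on $K_3$, take the instance of Theorem 9 with $\rho'\in(\rho,12/11)$ and $N=\Theta(\sqrt n)$. A combination of $k$ atoms has at most $3^k$ distinct vectors $x_v$. If it costs at most $\rho f_*$, then Theorem 11 gives a solution of denominator $O(3^{k/2})$ and cost at most $\rho'f_*$. Hence $3^k=\Omega(n)$.

For the upper bound, let $1/\epsilon$ be a large integer. Take a solution $X$ of denominator $O(\sqrt n)$ with $f(X)\le(1+\epsilon)f_*$, and put $z_v=S_\epsilon(x_v)$. Passing to a multiple if necessary, this new solution has a denominator $q=\Theta(\sqrt n)$.

For $\theta$ uniform in $(1-\epsilon,1)$, let $V_i=\{v:x_{v,i}>\theta\}$. These sets are disjoint, $V_i$ contains $s_i$, and $z_v=e_i$ on $V_i$. The expected weight of the edges leaving $V=V_1\cup V_2\cup V_3$ is at most $2f(X)/\epsilon$. Fix a $\theta$ that meets this bound.

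Choose a prime $p=\Theta(q/\log^2q)$ and weights $\lambda_1,\dots,\lambda_k$ from Lemma 12. Put $m=(k+1)p=o(q)$ and $q'=q+3m$. Add a weight $0\le\lambda_0<p$ so that $\sum_{j=0}^k\lambda_j\equiv q'\pmod p$. Define integer vectors with coordinate sum $q'$ by

$$
y_v=q'e_i\quad(v\in V_i),\qquad y_v=qz_v+(m,m,m)\quad(v\notin V).
$$

In passing from $z_v$ to $y_v/q'$, only edges leaving $V$ can become longer, each by at most $3m/q'=o(1)$. So the solution $(y_v/q')$ costs at most $\big((1-2\epsilon)^{-1}+o(1)\big)f(X)$. This is at most $\rho f_*$ for small $\epsilon$ and large $n$.

It remains to decompose this solution. We form $k+1$ atoms with weights $\lambda_0,\dots,\lambda_k$.

- A node in $V_i$ takes label $i$ in all of them.
- A node outside $V$ takes label $3$ in atom $0$. Its other labels are chosen by Lemma 12 to match the first two coordinates of $y_v$ modulo $p$.

Subtract these weighted atoms. Every remainder is nonnegative, since $\sum_j\lambda_j\le m$. Its first two coordinates and its coordinate sum are divisible by $p$, so all three coordinates are. The normalized remainders therefore form a solution of denominator at most $q'/p=O(\log^2q)$. Lemma 3(b) decomposes it into $O(\log\log q)$ atoms. The total number of atoms is at most $2\log_3p+O(\log\log q)\le\log_3n+O(\log\log n)$. ∎

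### 4.3 Many labels

Here we use a computer-aided certificate of Chakarov and Makarychev [6, Definition 3.3 and Proposition 3.6]. No other result in this paper depends on it.

Put $\vartheta=249/400$. For $S\subseteq\{1,\dots,11\}$ with $|S|\ge2$, let $\Omega_S$ be the part of the face spanned by $S$ on which all coordinates are at most $\vartheta$. Volumes are measured after deleting one coordinate. Their certificate consists of:

- nonnegative densities $w_{ij}^S$ (one for each unordered pair in $S$) and $\alpha^S$ on $\Omega_S$;
- nonnegative densities $g_i^S$ on the facets $x_i=\vartheta$;
- piecewise smooth tangent fields $\Phi_l^S$ on $\Omega_S$, for $l\in S$, whose normal components are continuous across the pieces.

We put $\Phi_l^S=0$ for $l\notin S$. These objects satisfy three conditions:

1. $\big|\sum_{i\in I}(\Phi_l^S-\Phi_m^S)_i\big|\le\sum_{i\in I,\,j\in S\setminus I}w_{ij}^S$ for all labels $l,m$ and all $I\subset S$.
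2. $(\Phi_l^S)_i=g_i^S\,\mathbf 1[l=i]$ on the facet $x_i=\vartheta$.
3. $D_l^S:=\operatorname{div}\Phi_l^S+\sum_{j\le11,\,j\notin S}(\Phi_l^{S\cup\{j\}})_j\le\alpha^S$ on $\Omega_S$ for $l\in S$.

The total masses $m_w,m_\alpha,m_g$ of the three families of densities satisfy

$$
\frac{m_g-m_\alpha}{m_w+(1-\vartheta)m_g}>1.2325 .
$$

**Theorem 13.** *For all large $d$, we have $1.2325<\sigma_d\le1.2787$.*

*Proof.* The upper bound follows from $\sigma_d\le\tau_d$ and [3].

For the lower bound, let $F$ be admissible in (1) with $\gamma(\nabla F)\le\rho$. The same bound holds almost everywhere for $R\circ F\circ R$. Mollify this map and symmetrize it over all permutations of the labels. We obtain a smooth equivariant map $F:\Delta\to\Delta$ with $\gamma(\nabla F)\le\rho$ and $\|F(e_i)-e_i\|\le1/d$. By symmetry, $0\le F_j\le1/(d-11)$ on $\Omega_S$ for $j\notin S$.

Integrating condition 1 over the level sets of the coefficients of a functional $\nu$ gives

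$$
|\nu(\Phi_l^S-\Phi_m^S)|\le\sum_{i<j}w_{ij}^S\,|\nu(e_i-e_j)|.
$$

As in Theorem 10, summing over rank-one decompositions yields $\sum_l\nabla F_l\cdot\Phi_l^S\le\rho\sum_{i<j}w_{ij}^S$. Integrate by parts on each $\Omega_S$, use condition 2, and sum over $S$:

$$
\rho\,m_w\ge\sum_{S,i}\int g_i^SF_i-\sum_S\int_{\Omega_S}\sum_{l\in S}F_lD_l^S-O(1/d).
$$

The last term collects the fluxes $F_j\,(\Phi_j^{S\cup\{j\}})_j$ through $\Omega_S$.

Since $F$ takes values in $\Delta$, condition 3 bounds the subtracted sum by $m_\alpha$. On the facet $x_i=\vartheta$ we have $F_i\ge1-1/d-\rho(1-\vartheta)$. Hence $\rho\,(m_w+(1-\vartheta)m_g)\ge m_g-m_\alpha-O(1/d)$, which proves the bound. ∎

## 5 Discussion

The table summarizes the coreset sizes for fixed $d$ and $\rho$.

| Labels | Accuracy | Weighted atoms | Equally weighted atoms |
|---|---|---|---|
| $3$ | $\rho\ge12/11$ | $1$ [7, 12] | $1$ [7, 12] |
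| $3$ | $1<\rho<12/11$ | $(1+o(1))\log_3n$ | $\Theta(\sqrt n)$ |
| $d$ | $\rho>\sigma_d$ | $O(1)$ | $O(1)$ |
| $d$ | $1<\rho<\sigma_d$ | $\Theta(\log n)$ | $n^{\Theta(1)}$ |

Three points remain open.

*First*, for $d\ge4$ we do not know whether $\sigma_d=\tau_d$, or what happens at $\rho=\sigma_d$. A smooth map in (1) with $\max\gamma(\nabla F)<\tau_d$ would show that boundedly many cuts can beat one.

*Second*, our upper bounds compress a solution that is already known. We have not shown that an FW iteration attains them.

*Third*, the bounds are asymptotic. The constant $M$ in Lemma 8 is $\exp(O(\eta^{-3}))$, so our lower bounds near the threshold take effect only on very large graphs. The true dependence on $\sigma_d-\rho$ is unknown.
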